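# Approximate Convex Variational Principles for Monotone Vector Equilibrium Problems: Logarithmic Bounds on the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many variables a convex vector optimization problem needs in order to solve a monotone vector equilibrium problem, weight by weight, up to a gap $\varepsilon$. For continuous monotone bifunctions on a compact convex subset of $\mathbb R^n$ that are Lipschitz in the first argument and cone-convex in the second, $O(n^2\ln(1/\varepsilon))$ variables suffice after normalization, whatever the number of criteria. For every $n\ge2$, in the worst case over the number of criteria, $\Omega(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ variables are necessary, even for strongly monotone vector variational inequalities. For fixed $n\ge 2$ and operators within $\kappa$ of the identity, both uniformly and in Lipschitz constant, the worst case has the exact order $\ln(1/\varepsilon)/\ln(1/\kappa)$ when $\varepsilon$ is small and $\varepsilon\le\kappa\le1/\ln(1/\varepsilon)$.

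**Key words:** Vector equilibrium problems; Gap functions; Variational principles; Convex vector optimization; Lower bounds

## 1 Introduction

Ansari, Konnov and Yao [3], [4] characterized the solutions of vector equilibrium problems through set-valued optimization problems. Using Tanino's conjugate duality [15], Altangerel, Boţ and Wanka [1] obtained further variational principles, and Altangerel and Wanka [2] derived gap functions of Fenchel, Lagrange and Fenchel-Lagrange type. The common purpose is to replace an equilibrium problem by an optimization problem.

In the scalar monotone case this replacement yields a convex problem: the dual gap function $\sup_y f(y,x)$ is convex, and its minimizers are the equilibria (cf. [5]). The vector gap functions above come with no such guarantee. We ask whether a monotone vector equilibrium problem can be turned into a *convex* vector optimization problem with the same weights, and how many variables this takes.

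We answer the question up to a gap $\varepsilon$. Let the ground set be a compact convex subset of $\mathbb R^n$ of diameter $\Delta$. Let the bifunction be continuous, monotone, $L$-Lipschitz in its first argument and cone-convex in its second. For $0<\varepsilon\le L\Delta$,

$$n+n\lceil 6n\ln(6L\Delta/\varepsilon)\rceil$$

variables suffice. This number depends neither on the objective space, which may be infinite-dimensional, nor on its ordering cone.

Our main result is that the logarithm is almost unavoidable. For every $n\ge2$ and small $\varepsilon$, some vector variational inequality with $\frac12$-strongly monotone, $\frac32$-Lipschitz operators requires a constant multiple of

$$\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

variables. Its number of criteria grows as $\varepsilon$ decreases. The convex problem is allowed to be nonsmooth and to depend on the data in any way, and any mapping may be used to read the equilibrium from its minimizer. For operators close to the identity, in the range given in Theorem 5.1, our upper and lower bounds agree up to a factor depending only on $n$.

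The closest earlier bounds come from statistical elicitation, where weights are probability distributions and objectives are losses [7]. Ramaswamy and Agarwal [13] and Finocchiaro, Frongillo and Waggoner [6] bound the dimension of a convex loss by means of affine sets of weights sharing a minimizer. We use their observation in Lemma 4.1. By itself it gives no more than $n$ in our examples, where the weights sharing an equilibrium are described by $n$ linear equations. Jia [9] recently proved that exact elicitation of the $m$-th central moment by an identifiable report needs $m$ coordinates, although two equations identify it. That obstruction disappears once an error is permitted (Remark 3.1). Our lower bound has a different source: the gradient of a convex function cannot follow a rotation, and this costs a new variable at each of a sequence of scales.

Section 2 contains the definitions and their relation to set-valued gap functions. The convex problems are constructed in Section 3, and the lower bound is proved in Section 4. Section 5 combines the two for vector variational inequalities.

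## 2 Mathematical preliminaries

Throughout, $Y$ is a real Banach space, $C\subseteq Y$ is a pointed closed convex cone, and $e\in\operatorname{int}C$ is nonzero. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. The set of *weights*

$$\Xi=\{\xi\in Y^*\mid \langle\xi,e\rangle=1,\ \langle\xi,y\rangle\ge0\ \ \forall y\in C\}$$

is norm bounded. A function $h$ with values in $Y$ is $C$-convex if and only if $\langle\xi,h\rangle$ is convex for every $\xi\in\Xi$. A dot denotes the Euclidean inner product and $|\cdot|$ the Euclidean norm.

Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, with diameter $\Delta$. Given $f:K\times K\to Y$, the vector equilibrium problem asks for $x\in K$ with

$$(VEP)\qquad f(x,y)\not<0,\quad\forall y\in K.$$

We assume the following for all $x,x',y\in K$.

**(A)** The function $f$ is continuous, $f(x,x)=0$, $f(x,\cdot)$ is $C$-convex, and

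$$f(x,y)+f(y,x)\le0,\qquad f(x,y)-f(x',y)\le L|x-x'|e.$$

The gap at the weight $\xi$ is the nonnegative $L$-Lipschitz function

$$\gamma_\xi(x)=\max_{y\in K}\langle\xi,-f(x,y)\rangle .$$

Recall from [15] that $\widehat y\in\operatorname{WSup}Z$ if no $z\in Z$ satisfies $\widehat y<z$, while every $y<\widehat y$ satisfies $y<z$ for some $z\in Z$. Put

$$\gamma(x)=\operatorname{WSup}\{-f(x,y)\mid y\in K\}.$$

This set is the part of the gap function $\gamma_F^{VEP}(x)$ of [2] that belongs to the zero operator.

**Definition 2.1** *A convex variational principle for $(VEP)$ with $k\ge1$ variables and accuracy $\varepsilon\ge0$ consists of a convex set $R\subseteq\mathbb R^k$, a $C$-convex function $h:R\to Y$ and a mapping $\pi:R\to K$ such that, for every $\xi\in\Xi$,*

*(i) $\langle\xi,h\rangle$ attains its minimum on $R$;*

*(ii) every minimizer $r$ satisfies $\gamma_\xi(\pi(r))\le\varepsilon$.*

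The associated convex vector optimization problem is

$$(P)\qquad \operatorname{WInf}\{h(r)\mid r\in R\}.$$

A point $r\in R$ is weakly efficient for $(P)$ if $h(r')\not<h(r)$ for all $r'\in R$.

**Proposition 2.1** *Assume (A), and let $h$ be $C$-convex on a convex set $R$.*

*(i) A point $x\in K$ solves $(VEP)$ if and only if $\gamma_\xi(x)=0$ for some $\xi\in\Xi$.*

*(ii) A point is weakly efficient for $(P)$ if and only if it minimizes $\langle\xi,h\rangle$ for some $\xi\in\Xi$.*

*(iii) If $\gamma_\xi(x)\le\varepsilon$ for some $\xi\in\Xi$, then $te\in\gamma(x)$ for some $t\in[0,\varepsilon]$.*

**Proof:** Assertions (i) and (ii) are the usual scalarization results. They follow by separating $-\operatorname{int}C$ from the convex sets $f(x,K)+C$ and $h(R)-h(r)+C$.

For (iii), consider the numbers $t'$ such that $t'e<-f(x,y)$ for some $y\in K$. They form an open interval $(-\infty,t)$. Taking $y=x$ gives $t\ge0$, and applying $\xi$ gives $t\le\varepsilon$. Every $z<te$ satisfies $z<t'e$ for some $t'<t$. Hence $te\in\gamma(x)$. □

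**Remark 2.1** Accuracy $0$ is attained with $R=K$ and $\pi=\mathrm{id}$ in three classical cases. For $Y=\mathbb R$ one takes the dual gap function. For $f(x,y)=h(y)-h(x)$ one takes $h$. For $n=1$ and $f(x,y)=(y-x)F(x)$ with $F$ continuous, one takes a primitive of $F$.

## 3 Construction of convex variational principles

### 3.1 Measurement schemes

We first show that one convex problem can imitate any continuous procedure that learns about the weight through successive linear measurements.

**Definition 3.1** *A measurement scheme of length $m$ consists of continuous functions $u_j:\mathbb R^{j-1}\to Y$, $j=1,\dots,m$, and $\omega:\mathbb R^m\to K$. Its record $w(\xi)\in\mathbb R^m$ at $\xi\in\Xi$ is defined by*

$$w_j(\xi)=\langle\xi,u_j(w_1(\xi),\dots,w_{j-1}(\xi))\rangle,$$

*and its output is $\omega(w(\xi))$.*

The next proof uses the familiar device of enforcing a lexicographic order by large coefficients. These coefficients also produce convexity.

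**Proposition 3.1** *For every scheme of length $m$ and every $\delta>0$ there are a cube $Q\subseteq\mathbb R^m$ and a $C$-convex polynomial $h:Q\times K\to Y$ such that, for all $\xi\in\Xi$, the function $\langle\xi,h\rangle$ has a unique minimizer $(w,x)$, and $|x-\omega(w(\xi))|\le\delta$.*

**Proof:** By induction on $j$, each $w_j$ is bounded on $\Xi$. Choose a common bound $\beta>0$ and put $Q_j=[-\beta,\beta]^j$. We claim that for every $j\le m$ and every positive tolerance there is a polynomial $h_j:Q_j\to Y$ with two properties for all $\xi\in\Xi$. The Hessian of $\langle\xi,h_j\rangle$ is at least the identity on $Q_j$, and its minimizer is within the tolerance of $(w_1(\xi),\dots,w_j(\xi))$.

The case $j=0$ is trivial. Take $h_j$ for a tolerance $\delta'$, and a Bernstein polynomial $u$ with $\|u-u_{j+1}\|\le\delta'$ on $Q_j$. Set

$$h_{j+1}(w,t)=\lambda h_j(w)+t^2e-2t\,u(w).$$

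Below, $c$ denotes constants independent of $\lambda$ and $\xi$. The Hessian form of $\langle\xi,h_{j+1}\rangle$ in a direction $(v,s)$ is at least

$$(\lambda-c)|v|^2-c|v||s|+2s^2.$$

For large $\lambda$ this is at least $|v|^2+s^2$.

Let $(w,t)$ minimize $\langle\xi,h_{j+1}\rangle$ and let $\widehat w$ minimize $\langle\xi,h_j\rangle$. Comparison with $(\widehat w,t)$ gives $\lambda|w-\widehat w|^2\le c$. For large $\lambda$, the point $w$ is therefore within $2\delta'$ of $(w_1(\xi),\dots,w_j(\xi))$. Moreover, $t$ is the point of $[-\beta,\beta]$ nearest to $\langle\xi,u(w)\rangle$. Since $u_{j+1}$ is uniformly continuous on $Q_j$, a sufficiently small $\delta'$ proves the claim for $j+1$.

Finally, approximate $\omega$ on $Q=Q_m$ by a polynomial $\widetilde\omega$ and put

$$h(w,x)=\lambda h_m(w)+\big(|x|^2-2x\cdot\widetilde\omega(w)\big)e.$$

The same argument applies. Now $x$ is the point of $K$ nearest to $\widetilde\omega(w)$. □

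**Remark 3.1** A central moment of a distribution on $[0,1]$ is the output of a scheme of length two with $Y=C[0,1]$. Three variables therefore approximate it to any accuracy, despite the exact lower bound of [9].

Likewise, for $Y=\mathbb R^2$ with the usual order, a scheme of length one traces any prescribed continuous curve in $K$. Curves approximate every connected compact subset of $K$. Thus counting variables would say little if only the solution set had to be approximated. This is why Definition 2.1 keeps the weights.

### 3.2 Monotone vector equilibrium problems

We apply Proposition 3.1 to a continuous version of the centre of gravity method [10], [12], with its iterates averaged as in [11]. We use Grünbaum's inequality [8]: each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume.

**Theorem 3.1** *Assume (A), and let $0<\varepsilon\le L\Delta$. Then $(VEP)$ has a convex variational principle of accuracy $\varepsilon$ with at most*

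$$n+n\lceil6n\ln(6L\Delta/\varepsilon)\rceil$$

*variables. Here $R$ is the product of a cube and $K$, $\pi$ is the projection onto $K$, and $h$ is a polynomial.*

**Proof:** Working in the affine hull of $K$ and rescaling $f$, we may assume that $\operatorname{int}K\ne\varnothing$ and $L\Delta=1$. Then $|\langle\xi,f(x,y)\rangle|\le1$, because $f(y,y)=0$. Put

$$\rho=\varepsilon^2/32,\qquad\delta=\rho/(10n),\qquad T=\lceil6n\ln(6/\varepsilon)\rceil .$$

*a. Approximate subgradients.* Let $\varphi$ be a smooth probability density with compact support in $\operatorname{int}K$. For $0<s<1$ and $x,y\in K$, define

$$f_s(x,y)=\int f(x,(1-s)y+sz)\varphi(z)\,dz=s^{-n}\int_Kf(x,z)\,\varphi\Big(\frac{z-(1-s)y}{s}\Big)dz.$$

The first formula shows that $f_s(x,\cdot)$ is $C$-convex and that $f_s\to f$ uniformly as $s\to0$. The second shows that $F(x)=D_yf_s(x,x)$ exists and is continuous. Fixing a small $s$, we obtain

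$$\langle\xi,F(x)(y-x)\rangle\le\langle\xi,f(x,y)\rangle+\delta,\qquad x,y\in K,\ \xi\in\Xi. \tag{3.1}$$

*b. The scheme.* Given arbitrary $g_1,\dots,g_T\in\mathbb R^n$, let $K_1=K$, let $x_j$ be the centroid of $K_j$, and put

$$K_{j+1}=\{y\in K_j\mid g_j\cdot(y-x_j)\le\delta\}.$$

All these sets have interior points. The set on which $g_j\cdot(y-x_j)=\delta$ has measure zero, even if $g_j=0$. By induction and dominated convergence, $x_j$ depends continuously on $g_1,\dots,g_{j-1}$.

Let $\alpha$ be the minimizer over the unit simplex of $\mathbb R^T$ of

$$\delta|\alpha|^2+\max_{y\in K}\sum_j\alpha_j\,g_j\cdot(x_j-y).$$

It is unique and hence depends continuously on $(g_1,\dots,g_T)$. Put $\omega=\sum_j\alpha_jx_j$. Measuring successively the coordinates of $g_j=\xi\circ F(x_j)$ gives a scheme of length $nT$.

*c. The volume estimate.* Fix $\xi$ and its record. Suppose that some $y^*\in K$ satisfies $g_j\cdot(x_j-y^*)\ge\rho$ for all $j$. Then $y^*$ belongs to every $K_j$. The homothety with centre $y^*$ and ratio $\rho/(\rho+\delta)$ maps $K_{j+1}$ into $\{y\in K_j\mid g_j\cdot(y-x_j)\le0\}$. Consequently,

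$$\frac{\operatorname{vol}K_{j+1}}{\operatorname{vol}K_j}\le\Big(1+\frac1{10n}\Big)^n(1-\exp(-1))<0.7<\exp(-1/3),$$

and so $\operatorname{vol}K_{T+1}\le(\varepsilon/6)^{2n}\operatorname{vol}K$.

By (3.1), $g_j\cdot(y-x_j)\le1+\delta$ on $K$. Hence $K_{T+1}$ contains the homothetic copy of $K$ with centre $y^*$ and ratio $\rho/(1+\rho)>(\varepsilon/6)^2$. This is a contradiction. The minimax theorem and the choice of $\alpha$ now give

$$\sum_j\alpha_j\,g_j\cdot(x_j-y)\le\rho+\delta,\qquad y\in K.$$

*d. The gap.* Convexity, monotonicity and (3.1) yield, for all $y\in K$,

$$\langle\xi,f(y,\omega)\rangle\le-\sum_j\alpha_j\langle\xi,f(x_j,y)\rangle\le\rho+2\delta\le2\rho.$$

Let $t=\varepsilon/4$ and $y_t=(1-t)\omega+ty$. Then $0=\langle\xi,f(y_t,y_t)\rangle\le2\rho+t\langle\xi,f(y_t,y)\rangle$. By the Lipschitz condition,

$$\langle\xi,f(\omega,y)\rangle\ge-2\rho/t-t=-\varepsilon/2.$$

Thus $\gamma_\xi(\omega)\le\varepsilon/2$. It remains to apply Proposition 3.1 with tolerance $\varepsilon/(2L)$. □

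**Corollary 3.1** *For the principle of Theorem 3.1, let $K_\varepsilon$ be the image under $\pi$ of the weakly efficient set of $(P)$.*

*(i) For every $x\in K_\varepsilon$, the set $\gamma(x)$ meets the segment $[0,\varepsilon e]$.*

*(ii) If $f(x,y)+f(y,x)\le-\mu|x-y|^2e$ on $K\times K$ with $\mu>0$, then the Hausdorff distance between $K_\varepsilon$ and the solution set of $(VEP)$ is at most $\sqrt{\varepsilon/\mu}$.*

**Proof:** Assertion (i) follows from Proposition 2.1. By Theorem 3.1 and compactness, every $\gamma_\xi$ has a zero. If $x_\xi$ is such a zero and $\gamma_\xi(x)\le\varepsilon$, then

$$-\varepsilon\le\langle\xi,f(x,x_\xi)+f(x_\xi,x)\rangle\le-\mu|x-x_\xi|^2.$$

Together with Proposition 2.1, this proves (ii). □

## 4 The lower bound

### 4.1 A family of vector variational inequalities

For $0<\kappa\le\frac12$, let $\mathcal V(n,\kappa)$ be the following class of problems. The set $K$ is the closed unit ball of $\mathbb R^n$, and $Y=\mathbb R^p$, $C=\mathbb R^p_+$, $e=(1,\dots,1)$, with $p$ arbitrary. The components of $f$ are

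$$f_\nu(x,y)=(x+B_\nu(x))\cdot(y-x),$$

where each $B_\nu:\mathbb R^n\to\mathbb R^n$ is $\kappa$-Lipschitz and satisfies $|B_\nu|\le\kappa$.

These problems satisfy (A) with $L=5$. For each weight $\xi$, the operator $x+\sum_\nu\xi_\nu B_\nu(x)$ is $\frac12$-strongly monotone and has a unique zero $x_\xi$, with $|x_\xi|\le\kappa$. Hence

$$\tfrac12|x-x_\xi|^2\le\gamma_\xi(x)\le5|x-x_\xi|,\qquad x\in K. \tag{4.1}$$

**Theorem 4.1** *Let $n\ge2$, $k\ge1$ and $0<\kappa\le\frac12$. Put $p=2+20000k^3$ and $\sigma=1/\lceil p/\kappa\rceil$. Some problem in $\mathcal V(n,\kappa)$ with $p$ criteria and $C^\infty$ data has no convex variational principle with $k$ variables and accuracy $\sigma^{54(k+1)}$.*

The proof occupies the rest of this section. The numerical estimates use only that $1/\sigma$ is an integer and $k\sigma\le10^{-4}$.

Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the real inner product. Choose a smooth function $g$ on $[0,\infty)$ with $0\le g(t)\le t$, $|g'|\le1$, $g(t)=t$ for $t\le1$, and $g(t)=0$ for $t\ge3$. Then $\chi(z)=ig(|z|)z/|z|$, with $\chi(0)=0$, is smooth and $1$-Lipschitz. It equals $iz$ for $|z|\le1$ and vanishes for $|z|\ge3$.

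Put $d_j=\sigma^{27j}$. For $j=1,\dots,k$ and each coset $\Gamma$ of $100k\mathbb Z^2$ in $\mathbb Z^2$, consider the field

$$z\mapsto d_j\sum_{\nu\in\Gamma}\chi(z/d_j-\nu).$$

Together with the constant field $1$, these form a family $(b_\iota)_{\iota\in I}$ with $|I|=p/2$. Each member is $1$-Lipschitz and bounded by $1$. On $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$ we define the $p$ criteria by

$$B_{\iota,\pm}(z,x')=(\pm\kappa b_\iota(z),0).$$

Give $W=\mathbb R^I$ the $\ell_1$-norm, and let $\Omega=\{u\in W\mid\|u\|<\sigma\}$. To $u\in\Omega$ we assign the strictly positive weight

$$\xi_{\iota,\pm}(u)=\frac1p\pm\frac{u_\iota}{2\kappa}.$$

For $u\in W$ write $b_u=\sum_\iota u_\iota b_\iota$. This field is $\|u\|$-Lipschitz. The equilibrium for $\xi(u)$ is $(x(u),0)$, where

$$x(u)+b_u(x(u))=0. \tag{4.2}$$

The function $x:\Omega\to\mathbb C$ is continuous.

Suppose that $(R,h,\pi)$ is a convex variational principle with $k$ variables and accuracy $\varepsilon=\sigma^{54(k+1)}$. Define the finite convex function

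$$G(u)=-\min_{r\in R}\langle\xi(u),h(r)\rangle,\qquad u\in\Omega.$$

**Lemma 4.1** *(cf. [6], [13]).*

*(i) For every $a\in\Omega$ there is a subspace $E_a\subseteq W$ of codimension at most $k$ such that $G$ is affine on $(a+E_a)\cap\Omega$.*

*(ii) If $G$ is affine on $[u,u']\subseteq\Omega$, then $|x(u)-x(u')|<\sigma^{26}d_k$.*

**Proof:** (i) Let $r$ be a minimizer for $\xi(a)$. Extend the components of $h$ by $+\infty$ outside $R$. They have the same domain, so the subdifferential sum rule [14, Theorem 23.8] gives $g_\nu\in\partial h_\nu(r)$ with $\sum_\nu\xi_\nu(a)g_\nu=0$. Put

$$E_a=\Big\{w\in W\ \Big|\ \sum_\iota w_\iota(g_{\iota,+}-g_{\iota,-})=0\Big\}.$$

Then $r$ is a minimizer for $\xi(u)$ whenever $u\in(a+E_a)\cap\Omega$.

(ii) Let $r$ be a minimizer for the weight at the midpoint. The affine minorant $-\langle\xi(\cdot),h(r)\rangle$ touches $G$ there, and hence at both endpoints. By (4.1), both equilibria are within $\sqrt{2\varepsilon}$ of $\pi(r)$. Finally, $2\sqrt{2\varepsilon}<\sigma^{26}d_k$. □

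### 4.2 Two lemmas on convex functions

The first lemma is a quantitative consequence of cyclic monotonicity. It says that a rotated gradient stays away from all gradients.

**Lemma 4.2** *Let $0<\theta\le1$ and $M\ge100/\theta$. Let $s_1,\dots,s_M$ be the vertices of a regular $M$-gon of positive radius with centre $\widehat s$. Let $\varphi,\psi:\mathbb C\to\mathbb R$ be convex, and let $\widehat q\in\partial\varphi(\widehat s)$, $q_l\in\partial\varphi(s_l)$ and $q_l'\in\partial\psi(s_l)$. Then, for every $z\in\mathbb C$,*

$$\sum_l|q'_l-q_l-i\theta(q_l-\widehat q)-z|\ge\frac\theta{10}\sum_l|q_l-\widehat q|.$$

**Proof:** Subtracting linear functions from $\varphi$ and $\psi$, we may assume that $\widehat q=z=0$. After a rigid motion and relabelling, $s_l=r\zeta^l$ with $r>0$ and $\zeta=\exp(2\pi i/M)$. Indices are taken modulo $M$. Write

$$q_l=(\alpha_l+i\beta_l)\zeta^l,\qquad A+iB=\sum_lq_l\zeta^{-l},\qquad A'+iB'=\sum_lq'_l\zeta^{-l}.$$

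Put $\mu=\tan(\pi/M)$, so that $\mu\le3.2/M\le0.032\,\theta$. Monotonicity of $\partial\varphi$ gives $\alpha_l\ge0$. The subgradient inequalities at neighbouring vertices read

$$r\sin(2\pi/M)(\pm\beta_l-\mu\alpha_l)\le\varphi(s_{l\pm1})-\varphi(s_l).$$

Summation gives $|B|\le\mu A$. In the same way, $|B'|\le\mu A'$.

Adding the two inequalities belonging to one edge gives $\beta_l-\beta_{l+1}\le\mu(\alpha_l+\alpha_{l+1})$. Thus $\max_l\beta_l-\min_l\beta_l\le2\mu A$, and

$$\sum_l|q_l|\le A+(2M+1)\mu A\le8A.$$

Let $\mathcal E$ be the left-hand side of the assertion. Then $|A'+iB'-(1+i\theta)(A+iB)|\le\mathcal E$, and therefore

$$(\theta-\mu)A-\mathcal E\le B'\le\mu A'\le\mu\big((1+\mu)A+\mathcal E\big).$$

Hence $\mathcal E\ge(\theta-3\mu)A/(1+\mu)\ge0.8\,\theta A$, which proves the lemma. □

Let $\mathcal N$ be the set of nonnegative functions on $\Omega$ of the form $cG+A$, with $c\ge0$ and $A$ affine. For $N\in\mathcal N$, put

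$$S(N)=\{u\in\Omega\mid N(u)\le1\}.$$

We call a subspace $H\subseteq W$ *$\tau$-thin for $N$* if $\|v\|\le\tau$ for all $v\in H\cap(S(N)-S(N))$.

By Lemma 4.1, $N$ is affine and nonnegative on $(a+E_a)\cap\Omega$. Thus $N(a+w)\le2N(a)$ whenever $w\in E_a$ and $a\pm w\in\Omega$. In particular, if $N(a)\le\frac12$ and $\|a\|\le\sigma/4$, then

$$a+w\in S(N)\qquad\text{for all }w\in E_a\text{ with }\|w\|\le\sigma/4. \tag{4.3}$$

We shall contradict (4.3) by constructing a thin subspace of dimension $k+1$. The second lemma adds one dimension.

**Lemma 4.3** *Let $H$ be $\tau$-thin for $N\in\mathcal N$, with $\tau\le\sigma^2$. Let $\eta\in W$ satisfy $\|\eta\|\le2k$ and $\sigma^2\eta\in S(N)-S(N)$. Suppose that $u,u'\in\Omega$ have the following properties:*

*(i) $u'-u\in t\eta+H$ for some $|t|\le\sigma^{17}$;*

*(ii) $G$ is not affine on $[u,u']$;*

*(iii) some $y\in\partial G(u)$ and $y'\in\partial G(u')$ agree on $H$.*

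*Then $\eta\notin H$, and there is $N'\in\mathcal N$, with a positive coefficient of $G$, such that $N'\le N+\sigma$ at $u$ and $u'$, and $H+\mathbb R\eta$ is $(\tau+\sigma^{15})$-thin for $N'$.*

**Proof:** Define the nonnegative functions

$$D(w)=G(w)-G(u)-y(w-u),\qquad D'(w)=G(w)-G(u')-y'(w-u').$$

Their difference is affine, with linear part $\ell=y'-y$, and $\ell$ vanishes on $H$. By (i) and (ii),

$$\lambda:=D(u')+D'(u)=t\,\ell(\eta)>0.$$

Hence $\eta\notin H$. The function $N'=N+\sigma(D+D')/\lambda$ belongs to $\mathcal N$ and satisfies the required bounds at $u$ and $u'$.

On $S(N')$ we have $|D-D'|\le\lambda/\sigma$. Therefore, if $\alpha\eta+v\in S(N')-S(N')$ with $v\in H$, then

$$|\alpha|\le2|t|/\sigma\le2\sigma^{16}.$$

The convex set $S(N)-S(N)$ contains $\alpha\eta+v$ and $\pm\sigma^2\eta$. It thus contains $\sigma^2v/(\sigma^2+|\alpha|)$, which gives $\|v\|\le\tau+|\alpha|$. Consequently,

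$$\|\alpha\eta+v\|\le\tau+(2k+1)|\alpha|\le\tau+\sigma^{15}.\qquad\square$$

### 4.3 One dimension at each scale

**Proposition 4.1** *For each $j=1,\dots,k+1$ there are a function $N\in\mathcal N$ with a positive coefficient of $G$, a $j$-dimensional subspace $H$ that is $j\sigma^{15}$-thin for $N$, and points $a,a'\in\Omega$ such that*

$$a'-a\in H,\qquad\|a\|\le j\sigma^2,\qquad N(a),N(a')\le2j\sigma,\qquad|x(a')-x(a)|=d_j/\sigma.$$

**Proof:** For $j=1$, let $\eta$ be the coordinate vector of the constant field, so that $x(t\eta)=-t$. Apply Lemma 4.3 with $N=0$, $H=\{0\}$, $\tau=0$, $u=0$ and $u'=\sigma^{26}\eta$. Its hypothesis (ii) holds by Lemma 4.1. We take $a=u$ and $a'=u'$.

Now assume the assertion for some $j\le k$, and write

$$d=d_j,\qquad\theta=\sigma^5,\qquad\tau=\sigma^{14},\qquad M=\sigma^{-6}.$$

The space $H$ is $\tau$-thin for $N$, so $\|a'-a\|\le\tau$. Also, (4.3) applies to $a$.

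*a. A rotation in $E_a$.* By continuity, the curve $x([a,a'])$ contains points $z_0,\dots,z_k$ with $|z_l-x(a)|=8ld$. Choose $\nu_l\in\mathbb Z^2$ with $|z_l/d-\nu_l|\le3/4$, and consider the $k+1$ fields of scale $d$ belonging to the cosets of these lattice points.

On the disc $|z-z_l|\le d/4$, the $l$-th field equals $i(z-d\nu_l)$. The other $k$ fields vanish there, since $7\le|z/d-\nu_{l'}|\le16k+1$ for $l'\ne l$ and the period is $100k$. In particular, the fields are distinct.

As $\operatorname{codim}E_a\le k$, some nonzero $\eta\in E_a$ is supported on these $k+1$ coordinates. Normalize it so that a coordinate of largest modulus equals $1$. Let $\bar z$ be the corresponding point $z_l$, and choose $\bar a\in[a,a']$ with $x(\bar a)=\bar z$. Then $\|\eta\|\le2k$, $|b_\eta(\bar z)|\le d$, and

$$b_\eta(z)-b_\eta(\bar z)=i(z-\bar z)\qquad\text{for }|z-\bar z|\le d/4. \tag{4.4}$$

By (4.3),

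$$a+t\eta\in S(N)\qquad\text{for }|t|\le\sigma^2. \tag{4.5}$$

*b. An affine substitute for the equilibrium.* Define the affine function $q(u)=-\bar z-b_u(\bar z)$. By (4.2),

$$|q(u)-(x(u)-\bar z)|\le\sigma|x(u)-\bar z|,\qquad u\in\Omega. \tag{4.6}$$

Writing $x=x(u)$ and $x'=x(u')$, we also have

$$q(u')-q(u)=x'-x+b_{u'}(x')-b_{u'}(x)+b_{u'-u}(x)-b_{u'-u}(\bar z).$$

For $0\le t\le\theta$, consider the compact convex set

$$U_t=\{a+t\eta+v\mid v\in H,\ \|v\|\le2\tau\}.$$

Its points are within $\sigma^2$ of $a$ and thus lie in $\Omega$. If $u\in U_t$, $u'\in U_{t'}$ and $|x-\bar z|\le d/4$, the preceding identity and (4.4) give

$$|q(u')-q(u)-(x'-x)-i(t'-t)(x-\bar z)|\le\sigma|x'-x|+\tau d. \tag{4.7}$$

For $s\in\mathbb C$, put

$$\varphi_t(s)=\max_{u\in U_t}\big(s\cdot q(u)-N(u)\big),$$

and let $Z(s,t)$ be the set of maximizers. The mapping $Z$ has closed graph and nonempty compact convex values. The function $\varphi_t$ is convex, and $q(Z(s,t))\subseteq\partial\varphi_t(s)$. Since the coefficient of $G$ in $N$ is positive, $G$ is affine on each $Z(s,t)$.

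*c. The polygon.* Let $\widehat u$ minimize $N+400|q|^2/d^2$ on $U_0$. Put $\widehat q=q(\widehat u)$ and $\widehat x=x(\widehat u)$. Comparison with $\bar a$, at which $q$ vanishes, and (4.6) give

$$N(\widehat u)\le2j\sigma,\qquad|\widehat q|\le d/20,\qquad|\widehat x-\bar z|\le d/10.$$

The optimality condition says that $\widehat u\in Z(\widehat s,0)$ for $\widehat s=-800\,\widehat q/d^2$. Here $|\widehat s|\le40/d$.

Consider the pairs $(s,u)$ such that

$$u\in Z(s,0),\qquad|x(u)-\widehat x|\ge\sigma^2d. \tag{4.8}$$

There is such a pair with $|s|=1/d$. Indeed, $|x(a')-\bar z|\ge d/\sigma-8kd$, so $|q(a')|\ge2d$. Take $s$ of length $1/d$ in the direction of $q(a')$. Every $u\in Z(s,0)$ then satisfies $s\cdot q(u)\ge2-N(a')\ge1$. Hence $|q(u)|\ge d$, and (4.8) follows from (4.6).

By compactness, some pair in (4.8) minimizes $r=|s-\widehat s|$. Call its first component $s_1$. We have $r\le41/d$. Moreover $r>0$, by Lemma 4.1(ii) applied in $Z(\widehat s,0)$.

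Complete $s_1$ to a regular $M$-gon $s_1,\dots,s_M$ with centre $\widehat s$. Then $|s_l|\le81/d$. Approaching each vertex from inside the circle and using the minimality of $r$, we find $u_l\in Z(s_l,0)$ such that $x_l=x(u_l)$ satisfies

$$|x_l-\widehat x|\le\sigma^2d.$$

The set $Z(s_1,0)$ is convex and contains a point satisfying (4.8). We may therefore choose $u_1$ so that equality holds.

*d. Some equilibrium must move with $t$.* We claim that there is an index $l$ such that

$$|x(u')-x_l|>\tau d\qquad\text{for all }u'\in Z(s_l,\theta). \tag{4.9}$$

Otherwise, choose $u_l'\in Z(s_l,\theta)$ with $|x(u'_l)-x_l|\le\tau d$ for every $l$. Put $q_l=q(u_l)$ and $q'_l=q(u'_l)$. By (4.7),

$$|q_l-\widehat q-(x_l-\widehat x)|\le\sigma|x_l-\widehat x|+\tau d,\qquad|q'_l-q_l-i\theta(x_l-\bar z)|\le3\tau d.$$

Let $X=\sum_l|x_l-\widehat x|$, so that $X\ge\sigma^2d$. Lemma 4.2, applied to $\varphi_0$, $\varphi_\theta$ and $z=i\theta(\widehat x-\bar z)$, yields

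$$\theta\sigma X+4M\tau d\ge\frac\theta{10}\big((1-\sigma)X-M\tau d\big).$$

Hence $\theta X\le100M\tau d$. This gives $\sigma^7\le100\sigma^8$, which is false. The claim follows.

Fix $l$ as in (4.9), and put $s=s_l$. Divide $[0,\theta]$ into $\sigma^{-12}$ intervals of length $\sigma^{17}$. At every division point $t$, choose an element of $Z(s,t)$, starting with $u_l$. By (4.9), the values of $x$ at some two consecutive elements differ by more than $\sigma^{12}\tau d=\sigma^{26}d$. Take the first such interval, with left endpoint $t$ and chosen element $u$.

The union of the sets $Z(s,\cdot)$ over this interval is connected, because the graph is compact and the values are nonempty and connected. Thus there are $t'$ in the interval and $u'\in Z(s,t')$ with

$$|t'-t|\le\sigma^{17},\qquad|x(u')-x(u)|=\sigma^{26}d=d_{j+1}/\sigma. \tag{4.10}$$

Since we took the first such interval, $|x(u)-x_l|\le\tau d$. Both $x(u)$ and $x(u')$ are therefore within $2\sigma^2d$ of $\widehat x$.

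*e. The new points have small values of $N$.* The point

$$\widetilde u=(1-\sigma^3)\widehat u+\sigma^3(a+t\sigma^{-3}\eta)$$

belongs to $U_t$. By convexity and (4.5), $N(\widetilde u)\le2j\sigma+\sigma^3$. Since $|q(a)|\le9kd$ by (4.6),

$$|q(\widetilde u)-\widehat q|\le\sigma^3|q(a)-\widehat q|+t|b_\eta(\bar z)|\le\sigma^2d.$$

Furthermore, (4.7) gives $|q(u)-\widehat q|\le3\sigma^2d$. As $u\in Z(s,t)$ and $|s|\le81/d$, we obtain

$$N(u)\le N(\widetilde u)+|s|\,|q(u)-q(\widetilde u)|\le2j\sigma+\sigma^3+324\sigma^2\le(2j+1)\sigma.$$

The same estimate holds for $u'$.

*f. The new dimension.* Both $u$ and $a+t\eta$ belong to $S(N)$, so thinness gives $\|u-a-t\eta\|\le\tau$. Thus $u$ lies in the relative interior of $U_t$. By the optimality condition, some subgradient of $N$ at $u$ restricts on $H$ to

$$v\mapsto-s\cdot b_v(\bar z).$$

The same holds at $u'$. Since the coefficient of $G$ in $N$ is positive, $G$ has subgradients at $u$ and $u'$ that agree on $H$.

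By (4.10) and Lemma 4.1(ii), $G$ is not affine on $[u,u']$. By (4.5), $\sigma^2\eta\in S(N)-S(N)$. Lemma 4.3 therefore applies with the thinness constant $j\sigma^{15}$. The resulting function $N'$, the space $H+\mathbb R\eta$ and the points $u,u'$ satisfy the assertion for $j+1$. □

**Proof of Theorem 4.1:** Apply Proposition 4.1 with $j=k+1$. Since $\dim H>\operatorname{codim}E_a$, there is $w\in H\cap E_a$ with $\|w\|=\sigma/4$. By (4.3), both $a$ and $a+w$ lie in $S(N)$. Thinness gives $\sigma/4\le(k+1)\sigma^{15}$, a contradiction. □

**Remark 4.1** Convexity of $h$ was used only in Lemma 4.1(i). Theorem 4.1 therefore also holds for differentiable $h$ on an open set $R$, provided that every stationary point of every $\langle\xi,h\rangle$ is a global minimizer. One takes $g_\nu=\nabla h_\nu(r)$.

## 5 The number of variables for vector variational inequalities

Let $k(n,\kappa,\varepsilon)$ be the least $k$ such that every problem in $\mathcal V(n,\kappa)$ has a convex variational principle with $k$ variables and accuracy $\varepsilon$.

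**Theorem 5.1** *Let $n\ge2$, $0<\varepsilon\le\kappa\le\frac12$ and $\varepsilon\le\frac1{16}$. Then*

$$\frac1{1600}\,\frac{\ln(1/\varepsilon)}{\ln(1/\kappa)+\ln\ln(1/\varepsilon)}\le k(n,\kappa,\varepsilon)\le4n\,\frac{\ln(1/\varepsilon)}{\ln(1/\kappa)}.$$

*If in addition $\kappa\le1/\ln(1/\varepsilon)$, then $k(n,\kappa,\varepsilon)$ equals $\ln(1/\varepsilon)/\ln(1/\kappa)$ up to factors depending only on $n$.*

**Proof:** For the upper bound, consider the iteration

$$x_0=0,\qquad x_{j+1}=-\sum_\nu\xi_\nu B_\nu(x_j).$$

Its first $T$ steps form a measurement scheme of length $nT$, whose output is the point of $K$ nearest to $x_T$. We have $|x_T-x_\xi|\le\kappa^{T+1}$. For $T=\lceil\ln(5/\varepsilon)/\ln(1/\kappa)\rceil$, the gap at the output is at most $\varepsilon/2$ by (4.1). Proposition 3.1 gives accuracy $\varepsilon$ with $n(T+1)$ variables, and $T+1\le4\ln(1/\varepsilon)/\ln(1/\kappa)$.

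For the lower bound, let $k=k(n,\kappa,\varepsilon)$. Note that $\ln\ln(1/\varepsilon)\ge1$, so we may assume that $k\le\ln(1/\varepsilon)$. Theorem 4.1 implies $\varepsilon>\sigma^{54(k+1)}$, where $1/\sigma\le40004k^3/\kappa$. Hence

$$\ln\frac1\varepsilon\le108k\Big(\ln\frac1\kappa+3\ln k+11\Big)\le1600k\Big(\ln\frac1\kappa+\ln\ln\frac1\varepsilon\Big).$$

The last assertion follows because its hypothesis gives $\ln\ln(1/\varepsilon)\le\ln(1/\kappa)$. □

With infinitely many criteria, one problem exhibits this growth at every small accuracy.

**Corollary 5.1** *There is a strongly monotone Lipschitz vector variational inequality on the unit disc, with $Y=\ell_\infty$ and its usual cone, whose least number $k(\varepsilon)$ of variables in a convex variational principle of accuracy $\varepsilon$ satisfies*

$$c_1\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\le k(\varepsilon)\le c_2\ln(1/\varepsilon),\qquad0<\varepsilon\le\tfrac1{16},$$

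*where $c_1,c_2>0$ are absolute constants.*

**Proof:** Collect the criteria of the problems of Theorem 4.1 for $n=2$, $\kappa=\frac12$ and all $k\ge1$. Their bounds are uniform, so (A) holds with $L=5$ and $e=(1,1,\dots)$. Theorem 3.1 gives the upper bound.

A principle with $k$ variables for the combined problem yields one for the $k$-th problem, by keeping the corresponding components of $h$. The calculation in Theorem 5.1 then gives the lower bound. □

**Remark 5.1** For fixed $\kappa$, a factor $\ln\ln(1/\varepsilon)$ remains between our bounds, and we have not determined the optimal dependence on $n$. The results count variables only. They do not bound the degrees or the coefficients of the polynomials in Theorem 3.1.

## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Variational principles for vector equilibrium problems related to conjugate duality,* Journal of Nonlinear and Convex Analysis 8, No. 2, 179-196, 2007.

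[2] Altangerel, L.; Wanka, G., *Gap functions for vector equilibrium problems via conjugate duality,* Preprint 2007-26, Fakultät für Mathematik, Technische Universität Chemnitz, 2007.

[3] Ansari, Q.H.; Konnov, I.V.; Yao, J.C., *Existence of a solution and variational principles for vector equilibrium problems,* Journal of Optimization Theory and Applications 110, No. 3, 481-492, 2001.

[4] Ansari, Q.H.; Konnov, I.V.; Yao, J.C., *Characterizations of solutions for vector equilibrium problems,* Journal of Optimization Theory and Applications 113, No. 3, 435-447, 2002.

[5] Auslender, A., *Optimisation: méthodes numériques,* Paris: Masson, 1976.

[6] Finocchiaro, J.; Frongillo, R.; Waggoner, B., *Unifying lower bounds on prediction dimension of consistent convex surrogates,* arXiv:2102.08218, 2021.

[7] Frongillo, R.; Kash, I.A., *Elicitation complexity of statistical properties,* Biometrika 108, No. 4, 857-879, 2021.

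[8] Grünbaum, B., *Partitions of mass-distributions and of convex bodies by hyperplanes,* Pacific Journal of Mathematics 10, 1257-1261, 1960.

[9] Jia, J., *An unbounded gap between identification and identifiable elicitation: central moments,* arXiv:2610.24009, 2026.

[10] Levin, A.Yu., *On an algorithm for the minimization of convex functions,* Soviet Mathematics Doklady 6, 286-290, 1965.

[11] Nemirovski, A.; Onn, S.; Rothblum, U.G., *Accuracy certificates for computational problems with convex structure,* Mathematics of Operations Research 35, No. 1, 52-78, 2010.

[12] Newman, D.J., *Location of the maximum on unimodal surfaces,* Journal of the ACM 12, No. 3, 395-398, 1965.

[13] Ramaswamy, H.G.; Agarwal, S., *Convex calibration dimension for multiclass loss matrices,* Journal of Machine Learning Research 17, No. 14, 1-45, 2016.

[14] Rockafellar, R.T., *Convex analysis,* Princeton: Princeton University Press, 1970.

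[15] Tanino, T., *Conjugate duality in vector optimization,* Journal of Mathematical Analysis and Applications 167, No. 1, 84-97, 1992.
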